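# Kernel Reweighting, Repeated: Positive Integration Weights That Are Optimal at Every Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel smoothing method of integration divides the weight of each node by a kernel density estimate computed from the nodes. We ask what happens when this operation is repeated. We show that if the bandwidth is doubled at each pass, a single nonnegative kernel yields positive weights whose error has optimal order at every Hölder smoothness $s>0$. On the torus, and for every finite node set, their worst-case error is within a constant factor of that of the best algorithm using the same nodes. For $n$ i.i.d. nodes in $\mathbb R^d$ with an unknown density of smoothness $\gamma\ge0$, the error is $O(n^{-1/2-s/d}+n^{-(s+\gamma)/d})$, with no logarithmic factor. When $\gamma\ge d/2$, this is the best rate attainable by any randomized method. The weights depend on neither $s$ nor $\gamma$. Under the hypotheses of Clémençon and Portier, the smoothness needed to beat Monte Carlo drops from $d$ to $d/4$.

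## 1 INTRODUCTION

When the nodes of an integration rule are observed and cannot be designed, only the weights remain to be chosen. For an i.i.d. sample with density $f$, the weights $1/(nf(X_i))$ give an error of order $n^{-1/2}$. Delyon and Portier [4] found that replacing $f$ by a kernel estimate does better. Clémençon and Portier [2] proved a nonasymptotic bound of order $h^\beta+|\log h|/(nh^d)$, uniformly over VC type classes, when the density and the integrands have smoothness $\beta$. This bound requires a kernel and a bandwidth $h$ suited to $\beta$. It beats $n^{-1/2}$ only if $\beta>d$, and it never reaches $1/n$. A bias correction in [4] lowers the smoothness required of the density to $3d/4$.

The output of the method is a weighted cloud of points, which has a kernel density estimate of its own. What is gained by dividing again? We run the bandwidth through the powers of two, from fine to coarse, and prove that the result is optimal in two senses. Its worst-case error has the best possible order on every node set. On random nodes with a smooth enough density, it attains Bakhvalov's rate [1].

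The iteration with a *fixed* bandwidth is the density compensation algorithm of Pipe and Menon [17] in magnetic resonance imaging. Its first two steps also underlie the bias reduction method of [8]. We know of no integration error bounds for the repeated scheme. The closest results on integration are of three kinds.

* **Arbitrary nodes.** Krieg and Sonnleitner [11] determined the order of the best worst-case error on a given node set. Their rules reproduce local polynomials of a degree depending on $s$, and the weights need not be positive.
* **Positive weights.** Positive rules exact on polynomials exist up to a degree governed by the largest gap between nodes [15]. For random nodes, bounds based on the largest gap or on exactness lose a logarithm [5, 16]. The bounds obtained from random convex hulls in [6] do not go below $1/n$.
* **The rate $n^{-1/2-s/d}$.** With i.i.d. nodes from a known law, it is attained by control variates, for $s\le1$ in [14] and by a construction depending on $s$ in [10]. It is attained for all $s$ at once on designed lattice nodes [9].

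To our knowledge, no earlier rule is both positive and of optimal order for all $s$, either on arbitrary nodes or on i.i.d. nodes.

Section 2 recalls the benchmarks and defines the rule. Section 3 contains the main results, Section 4 an application to covariate shift, and Section 5 some concluding comments. The lemmas are proved in the Appendix.

## 2 BACKGROUND

We write $|x|$ for the maximum norm on $\mathbb R^d$, $B(x,t)$ for its closed balls, and $D_t=D+B(0,t)$. Lebesgue measure is $\mu$. We set $\nu(\psi)=\int\psi\,d\nu$ and $\mathcal I(\varphi)=\mu(\varphi)$. For a kernel $K$, let $K_h=h^{-d}K(\cdot/h)$, and let $\widehat K$ be its Fourier transform.

For $s>0$, let $m$ be the largest integer smaller than $s$. The class $\mathcal H_{s,L}$ consists of the functions whose derivatives of order at most $m$ are bounded by $L$, those of order $m$ being $(s-m)$-Hölder with constant $L$. The class $\mathcal H_{0,L}$ consists of the Borel functions bounded by $L$.

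*All bandwidths are integer powers of two*, and sums over bandwidths range over these values. The constants $c,C>0$ may change from line to line.

### 2.1 Two Benchmarks

For a fixed node set $\mathcal X$, the best worst-case error over $\mathcal H_{s,1}$ has order $\int\operatorname{dist}(x,\mathcal X)^s dx$; see [11] for convex domains. We include the short proof of the lower bound on the torus.

If the algorithm may choose $n$ nodes, randomly and adaptively, its root mean squared error on some element of $\mathcal H_{s,1}$ supported in a given cube is still at least $cn^{-1/2-s/d}$ [1].

### 2.2 Repeated Kernel Smoothing

One kernel is fixed throughout.

**$\mathbf A_0$** The function $K$ is even, nonnegative, infinitely differentiable, supported in $B(0,1)$, and has integral one. For some $c_K\in(0,1)$ and all $\xi$,
$$0\le\widehat K(2\xi)\le\big(1-c_K\min(1,|\xi|^2)\big)\widehat K(\xi).$$

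In particular, $K(0)=\max K>0$.

A *node set* is a subset $\mathcal X$ of $\mathbb R^d$ whose pairwise distances are bounded below by a positive number. A *pass* with bandwidth $h$ updates positive weights by
$$w_x\ \longleftarrow\ \frac{w_x}{\sum_{y\in\mathcal X}w_yK_h(x-y)},\qquad x\in\mathcal X.$$
Applied to equal weights, this is the estimator of [2, 4] with the diagonal term left in.

If $h$ is smaller than all pairwise distances, the pass returns $w_x=h^d/K(0)$, whatever its input. We start at any such bandwidth and double it after each pass. Let $\nu_h=\sum_xw_x\delta_x$ be the measure obtained once all bandwidths smaller than $h$ have been used. It does not depend on where we started, and
$$\nu_{2h}=\frac{\nu_h}{K_h*\nu_h}\qquad\text{for every }h.\tag{1}$$
The estimate with final scale $H$ is
$$\widehat{\mathcal I}_H(\varphi)=\nu_H(\varphi).$$
The construction commutes with translations and with dilations by powers of two. By induction it is also *local*: $\nu_h(\{x\})$ depends only on $\mathcal X\cap B(x,h)$.

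**Remark 1.** (An admissible kernel) *Let $K$ be the density of $\sum_{k\ge1}2^{-k}U_k$, where the $U_k$ are independent with the product triangular density $\Delta$ on $[-1,1]^d$. Then $\widehat K(\xi)=\prod_{k\ge1}\widehat\Delta(2^{-k}\xi)$ is nonnegative and decays faster than any power. Since $\widehat K(2\xi)=\widehat\Delta(\xi)\widehat K(\xi)$, assumption $\mathbf A_0$ holds. This kernel is a relative of Rvachev's up-function [18].*

**Remark 2.** (Cost) *For $n$ i.i.d. nodes with bounded density and $H\le1$, the expected number of passes is $O(\log n)$. The expected number of nonzero kernel terms is $O(n\log n+n^2H^d)$. Theorem 2 allows $H\asymp n^{\eta-1/d}$ for any $\eta\in(0,1/d)$, in which case this number is $O(n^{1+d\eta})$.*

## 3 NON-ASYMPTOTIC BOUNDS

The first result involves no randomness. Sets and functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ are identified with their periodic extensions, and integrals are taken over one period.

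**Theorem 1.** (Optimality on every node set) *Assume $\mathbf A_0$ and let $s>0$. There are $c,C>0$, depending only on $s$, $d$ and $K$, such that for every finite nonempty $\mathcal X\subset\mathbb T^d$,*
$$\sup_{\varphi\in\mathcal H_{s,1}}\big|\widehat{\mathcal I}_1(\varphi)-\mathcal I(\varphi)\big|\le C\int_{\mathbb T^d}\operatorname{dist}(x,\mathcal X)^s\,dx.$$
*Every estimate based on $\varphi|_{\mathcal X}$ has worst-case error at least $c\int_{\mathbb T^d}\operatorname{dist}(x,\mathcal X)^sdx$.*

For $n$ i.i.d. nodes with any density $f\ge\lambda>0$, the integral has expectation at most $C(\lambda n)^{-s/d}$.

For the second result, $\mathcal X=\{X_1,\dots,X_n\}$ is an i.i.d. sample in $\mathbb R^d$ with density $f$, and $D$ is a compact set.

**$\mathbf A_1$** $f\in\mathcal H_{\gamma,L}$ for some $\gamma\ge0$.

**$\mathbf A_2$** $f\ge\lambda>0$ on $D_r$, for some $r\in(0,1]$.

**$\mathbf A_3$** $n^{\eta-1/d}\le H\le r/10$, for some fixed $\eta>0$.

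The choice $H\asymp n^{-1/(2d)}$ satisfies $\mathbf A_3$ for all large $n$ and uses no knowledge of the problem.

**Theorem 2.** (Probability rate bounds) *Assume $\mathbf A_0$–$\mathbf A_3$ and let $s>0$. There are $c,C>0$, depending only on $s,\gamma,L,\lambda,r,\eta,D$ and $K$, with the following property. For every $\varphi\in\mathcal H_{s,1}$ supported in $D$ and every $\delta\in[e^{-n^c},1)$, with probability at least $1-\delta$,*
$$\big|\widehat{\mathcal I}_H(\varphi)-\mathcal I(\varphi)\big|\le Cn^{-s/d}\left\{\sqrt{\frac{\log(2/\delta)}n}+n^{-\gamma/d}\right\}.$$
*The root mean squared error is at most $C(n^{-1/2-s/d}+n^{-(s+\gamma)/d})$.*

**Corollary 1.** (Uniform bound) *Assume $\mathbf A_0$–$\mathbf A_3$ with $\gamma=\beta>0$. Let $\Phi\subset\mathcal H_{\beta,L'}$ be a countable class of functions supported in $D$, whose $L_2(P)$ covering numbers are at most $(A/\varepsilon)^v$ for all probability measures $P$ and all $\varepsilon\in(0,1)$. Then, for $n\ge2$ and $\delta\in[e^{-n^c},1)$, with probability at least $1-\delta$,*
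$$\sup_{\varphi\in\Phi}\big|\widehat{\mathcal I}_H(\varphi)-\mathcal I(\varphi)\big|\le C\left\{n^{-1/2-\beta/d}\sqrt{\log(n/\delta)}+n^{-2\beta/d}\right\},$$
*where $c$ and $C$ also depend on $L'$, $A$ and $v$.*

**Remark 3.** (Comparison with one pass) *The hypotheses of [2] imply those made here on $f$ and $\Phi$. Indeed, $\varphi=(\varphi/f)f$ is a product of Hölder functions, and a continuous density that is positive on $D$ is bounded below near $D$. The bound of Corollary 1 has smaller order than that of [2] for every $\beta$. It is $o(n^{-1/2})$ as soon as $\beta>d/4$.*

*Proof of the three statements.* Put $u_h=\nu_h-\mu$ and $e_h=K_h*u_h$. Equation (1) reads $\nu_h=(1+e_h)\nu_{2h}$, which gives two exact identities:
$$\nu_h-\nu_{2h}=e_h\nu_{2h},\qquad u_{2h}(\psi)=u_h(\psi-K_h*\psi)-u_{2h}(e_h\psi).\tag{2}$$
Without the last term, the passes would compose to a filter of arbitrarily high order. That term is quadratic in the error, but it is not small at the scale of the gaps between nodes. The first two lemmas show that it becomes small on every node set.

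**Mass.** The weights can neither accumulate nor die out.

**Lemma 1.** *There are $C,c_1>0$ and an integer $N$, depending only on $K$, such that for every node set and every $h$:*

*(a) $\nu_h(B(x,t))\le Ct^d$ for all $x\in\mathbb R^d$ and $t\ge h$;*

*(b) $\nu_h(B(x,Nh))\ge c_1h^d$ for all $x\in\mathcal X$.*

**Energy.** The covering radius of $\mathcal X$ is $\sup_y\operatorname{dist}(y,\mathcal X)$. If $\mathcal X$ is $\ell\mathbb Z^d$-periodic, set
$$\mathcal E_h=\ell^{-d}\int_{[0,\ell)^d}e_h\,du_h.$$

**Lemma 2.** *There is $\kappa>0$, depending only on $K$, such that $\mathcal E_{2h}\le4^{-\kappa}\mathcal E_h$ for every periodic node set with covering radius at most $h$.*

**Accuracy of every order.** We measure the gaps near $x$, and the size of a test function, by
$$\tau_h(x)=\min\Big\{1,\ h^{-1}\sup_{y\in B(x,4h)}\operatorname{dist}(y,\mathcal X)\Big\},\qquad\|\psi\|_{k,h}=\sum_{|\alpha|\le k}h^{|\alpha|}\|\partial^\alpha\psi\|_{L_1},$$
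where $|\alpha|$ is the order of the multi-index. The number $\tau_h(x)$ depends only on $\mathcal X\cap B(x,5h)$, and it cannot increase when nodes are added.

**Lemma 3.** *For every integer $q\ge d$ there is $C_q$ such that, for every node set, all $h$ and $x$, and every smooth $\psi$ supported in $B(x,2h)$,*
$$|u_h(\psi)|\le C_q\,\tau_h(x)^q\,\|\psi\|_{q+1,h},\qquad|\nu_{2h}-\nu_h|\big(B(x,h)\big)\le C_q\,h^d\,\tau_h(x)^q.$$

**Decomposition of the error.** Fix a smooth even function $\zeta$, supported in $B(0,1)$, such that $\zeta*p=p$ for all polynomials $p$ of degree at most $\max(s,\gamma)$. For Theorem 1, take $\gamma=0$. This function is used only in the proof. Set
$$A_h\varphi=\varphi-\zeta_h*\varphi,\qquad\theta=\zeta-\zeta_2,\qquad V_h=(A_{2h}^2+A_{2h}A_h+A_h^2)\varphi.$$
Taylor's formula gives $\|A_h\varphi\|_\infty\le Ch^s$, and hence $\|V_h\|_\infty\le Ch^s$. Moreover, $(A_{2h}^3-A_h^3)\varphi=\theta_h*V_h$.

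Let $T_H=u_H(\varphi-A_H^3\varphi)$. For $h<H$, let
$$T_h=u_{2h}(A_{2h}^3\varphi)-u_h(A_h^3\varphi)=(\nu_{2h}-\nu_h)(A_{2h}^3\varphi)+u_h(\theta_h*V_h).\tag{3}$$
By Lemma 1(a), $u_h(A_h^3\varphi)\to0$ as $h\to0$. Telescoping therefore gives
$$\widehat{\mathcal I}_H(\varphi)-\mathcal I(\varphi)=\sum_{h\le H}T_h.\tag{4}$$

Take a smooth $\chi\ge0$, supported in $B(0,1)$, whose integer translates sum to one. Put $\chi_{h,z}=\chi((\cdot-z)/h)$ for $z\in h\mathbb Z^d$. Multiplying each test function by $\chi_{h,z}$ splits $T_h$ into terms $T_{h,z}$, each depending only on $\mathcal X\cap B(z,3h)$. The derivatives of $\theta_h*V_h$ of order $j$ are $O(h^{s-j})$, and those of $\varphi-A_H^3\varphi$ are $O(H^{-j})$. Lemma 3 thus yields, for every $q\ge d$,
$$|T_{h,z}|\le Ch^{s+d}\tau_h(z)^q\quad(h<H),\qquad|T_{H,z}|\le CH^d\tau_H(z)^q.\tag{5}$$

**Derivation of Theorem 1.** Here $H=1$, so the two bounds in (5) have the same form, and $z$ ranges over one period. Choose $q$ such that $p=q-d>s$.

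If $\tau_h(z)=t$, then $B(z,5h)$ contains a cube of side $th$ on which $\operatorname{dist}(\cdot,\mathcal X)\ge th/2$. Hence
$$h^d\tau_h(z)^q\le C\int_{B(z,5h)}\min\{1,\operatorname{dist}(x,\mathcal X)/h\}^p\,dx.$$
Sum over $z$ and then over $h$, using $\sum_hh^s\min(1,a/h)^p\le Ca^s$. This proves the upper bound.

For the lower bound, consider the bumps $h^s\chi_{h,z}$ with $h\le1$ and $2h\le\operatorname{dist}(z,\mathcal X)\le7h$. They vanish on $\mathcal X$, belong to $\mathcal H_{s,C}$, and have supports with bounded overlap. Their sum over any finite range of $h$ is therefore a periodic element of $\mathcal H_{s,C'}$, which no estimate can distinguish from its negative. If $3h\le\operatorname{dist}(x,\mathcal X)<6h$, the bumps at scale $h$ add up to $h^s$ at $x$. Integrating, and letting the range of $h$ grow, proves the claim.

**Random gaps.** We turn to Theorem 2. The error is always bounded by a constant, by Lemma 1(a), so we may assume that $n$ is large. Let
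$$h_*=n^{-1/d},\qquad\omega_h=\min(1,h_*/h).$$
At scale $h\le H$, at most $Ch^{-d}$ indices $z$ contribute to $T_h$, and all of them satisfy $B(z,5h)\subset D_r$.

If $\tau_h(z)>t$, then $B(z,5h)$ contains an empty cell of the grid of mesh $th$. Consequently, for $0<t\le1$ and $q>d$,
$$\mathbb P(\tau_h(z)>t)\le Ct^{-d}e^{-\lambda n(th)^d},\qquad\mathbb E\,\tau_h(z)^q\le C\omega_h^{q-d}.\tag{6}$$
These bounds hold for the sample. They also hold for any Poisson process with intensity at least $n\lambda$ on $B(z,5h)$.

**Bias.** Let $\mathbb E^\Pi$ denote expectation when $\mathcal X$ is a Poisson process $\Pi$ with intensity $nf$.

**Lemma 4.** *For every $Q>0$, there is $C$ such that $|\mathbb E^\Pi T_h|\le Ch^{s+\gamma}\omega_h^Q$ for all $h<H$.*

Fix $Q>s+\gamma+d/2$. Then $\sum_{h<H}|\mathbb E^\Pi T_h|\le Ch_*^{s+\gamma}$.

**Fluctuations.** Let $\eta_1=\min\{\eta,1/(4s+4d)\}$, and let $H_1\le H$ be the largest bandwidth not exceeding $n^{\eta_1}h_*$.

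Consider first the scales $H_1\le h\le H$. By (6) and a union bound, with probability at least $1-e^{-n^{c'}}$, all the contributing $\tau_h(z)$ are at most $n^{-\eta_1/2}$. On this event, (5) with $q$ large shows that these scales contribute at most $Ch_*^{s+d/2}$ to (4).

Next consider $Z=\sum_{h<H_1}T_h$ under the Poisson law. For each $h$, the $T_{h,z}$ split into $7^d$ families of independent variables. They are bounded by $Ch^{s+d}$, and by (5) and (6) their variances sum to at most $Ch^{2s+d}\omega_h^{2Q}$.

Let $1\le t\le\sqrt n$, and apply Bernstein's inequality at level $t_h=t+|\log(h/h_*)|$. Since $\sum_he^{-t_h}\le Ce^{-t}$, with probability at least $1-Ce^{-t}$,
$$|Z-\mathbb E^\Pi Z|\le C\sum_{h<H_1}\Big(h^{s+d/2}\omega_h^Q\sqrt{t_h}+h^{s+d}t_h\Big)\le Ch_*^s\Big(\sqrt{\frac tn}+\frac{t+\log n}{n^{3/4}}\Big)\le Ch_*^s\sqrt{\frac tn}.\tag{7}$$
The same argument applies to any fixed subfamily of the $T_{h,z}$.

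To return to the sample, group the pairs $(h,z)$ according to the cell of a fixed grid that contains $z$. Since $f\le L$ and $H_1\to0$, the mesh can be chosen so that there are boundedly many groups, each depending only on the nodes in a set $W$ with $\pi=\int_Wf\le1/2$. On $W$, the law of the sample has density
$$\frac{\mathbb P\{\mathrm{Poisson}(n(1-\pi))=n-k\}}{\mathbb P\{\mathrm{Poisson}(n)=n\}}\le C$$
with respect to that of $\Pi$, at configurations with $k$ points. The bound follows from Stirling's formula. Applying (7) to each group shows that (7) also holds for the sample, with the same centering $\mathbb E^\Pi Z$.

**Derivation of Theorem 2 and Corollary 1.** Add the bias, the fluctuations and the coarse scales, with $t=\log(C/\delta)$. This gives the probability bound of Theorem 2. Since the error is bounded, integrating the tail gives the mean square bound.

For the corollary, let $P$ be uniform on a cube containing $D_1$. Hölder continuity gives $\|\varphi-\varphi'\|_\infty\le C\|\varphi-\varphi'\|_{L_2(P)}^a$ on $\Phi$, for some $a>0$. Thus $\Phi$ contains a net for the uniform norm, of accuracy $n^{-1/2-\beta/d}$, with at most $n^C$ elements. Apply Theorem 2 to the net with a union bound. Conclude with $|u_H(\varphi-\varphi')|\le C\|\varphi-\varphi'\|_\infty$, which follows from Lemma 1(a). □

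## 4 APPLICATION TO COVARIATE SHIFT

**Risk in a test region.** The diagnostic proposed in [2] estimates the risk of a predictor under a prescribed density $p$ for the covariates. Fix the predictor and let $Y_i$ be its loss on the $i$-th observation. Assume that the pairs $(X_i,Y_i)$ are i.i.d., with $\mathbb E[Y_i\mid X_i]=m(X_i)$ and conditional variance at most $\sigma^2$. The target and its estimate are
$$R=\int p\,m\,d\mu,\qquad\widehat R=\sum_{i=1}^nw_i\,p(X_i)\,Y_i,\qquad w_i=\nu_H(\{X_i\}).$$

**Stability under noise.** The repeated divisions do not inflate the weights.

**Corollary 2.** *Assume $\mathbf A_0$–$\mathbf A_3$. Suppose that $p$ is bounded and supported in $D$, and that $pm\in\mathcal H_{s,1}$. Then, for $n\ge2$,*
$$\mathbb E(\widehat R-R)^2\le C\left\{\frac{\sigma^2\|p\|_\infty^2}{n}+n^{-1-2s/d}+n^{-2(s+\gamma)/d}\right\}.$$

*Proof.* Telescoping and Lemma 3 give $w_i\le C\sum_{h<H}h^d\tau_h(X_i)^q$. Condition on $X_i=x\in D$ and apply (6) to the other $n-1$ nodes. Minkowski's inequality then gives $\mathbb E[w_i^2\mid X_i=x]\le C/n^2$. This bounds the expected conditional variance of $\widehat R$ given the covariates. Its conditional mean is $\widehat{\mathcal I}_H(pm)$, to which Theorem 2 applies. □

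The rate is therefore $n^{-1/2}$ whenever $s+\gamma\ge d/2$. Holzmann and Meister [7] obtain this rate for such functionals by correcting nearest-neighbour matching with local polynomials. Here no degree has to be chosen, the smoothness of $f$ is exploited when present, and nonnegative losses give a nonnegative estimate.

## 5 CONCLUSION

Repeated with doubling bandwidths, the kernel smoothing method no longer needs a high-order kernel or a bandwidth tuned to the smoothness. It has optimal order on every node set of the torus, and it attains the optimal randomized rate once the sampling density has smoothness $d/2$.

We do not claim that the term $n^{-(s+\gamma)/d}$ is optimal when $\gamma<d/2$. The constants have not been optimized, and the rule has not been tested numerically. Kernels outside $\mathbf A_0$, including the Gaussian, and nonperiodic integrands that reach the boundary of the sampling region remain to be treated.

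## APPENDIX

### A Proof of Lemma 1

(a) Choose $r_0>0$ such that $K\ge K(0)/2$ on $B(0,r_0)$. On a cube $W$ of side $r_0h$, we have $K_h*\nu_h\ge K(0)\nu_h(W)/(2h^d)$. Hence $\nu_{2h}(W)\le2h^d/K(0)$. Covering larger cubes by such cubes proves (a).

(b) Put $c_1=2^{-d-1}/K(0)$. For small $h$, the claim holds because $\nu_h(\{x\})=2c_1h^d$. For the induction step, rescale so that $h=1$, and suppose that
$$\nu_2(B(x,2N))<c_12^d=\frac1{2K(0)}.$$
Then, for $t\le2N$,
$$\nu_1(B(x,t))=\int_{B(x,t)}K*\nu_1\,d\nu_2\le\tfrac12\,\nu_1(B(x,t+1)).$$
Iterating this inequality, and using the induction hypothesis and (a), we get
$$c_1\le\nu_1(B(x,N))\le2^{-N}\nu_1(B(x,2N))\le C2^{-N}(2N)^d.$$
This is false once $N$ is large enough in terms of $K$. □

### B Proof of Lemma 2

Rescale so that $h=1$, and write $e=e_1$ and $g=1+e=K*\nu_1$. Let $\langle\cdot\rangle$ denote the mean per unit volume of a periodic function or measure. For a periodic signed measure $v$ with Fourier coefficients $v(\xi)$, $\xi\in(2\pi/\ell)\mathbb Z^d$, put
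$$E(v)=\langle(K*v)\,v\rangle=\sum_\xi\widehat K(\xi)|v(\xi)|^2,\qquad F(v)=\sum_\xi\min(1,|\xi|^2)\widehat K(\xi)|v(\xi)|^2.$$

**The pass lowers the energy.** This step is the classical descent argument for multiplicative updates [3, 13]. Let $S=\langle e^2\nu_2\rangle$. By (2), $u_2=u_1-v$, where $v=e\nu_2=a\nu_1$ and $a=e/g$. Since $K\ge0$ is even and $2a(x)a(y)\le a(x)^2+a(y)^2$,
$$E(v)\le\langle a^2g\,\nu_1\rangle=S.$$
Therefore $E(u_2)=E(u_1)-2S+E(v)\le\mathcal E_1-S$.

**Doubling lowers it further.** By $\mathbf A_0$,
$$\mathcal E_2=\sum_\xi\widehat K(2\xi)|u_2(\xi)|^2\le E(u_2)-c_KF(u_2).$$
Also, $F(u_1)\le2F(u_2)+2E(v)\le2F(u_2)+2S$. Together these give
$$S+F(u_1)\le C(\mathcal E_1-\mathcal E_2).\tag{8}$$

**The two gains control the whole energy.** The function $1-\widehat K(\xi)$ is at most $C\min(1,|\xi|^2)$. So is $|\xi^\alpha|^2\widehat K(\xi)$, for $1\le|\alpha|\le d+1$. Parseval's identity gives
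$$\mathcal E_1\le\langle e^2\rangle+CF(u_1),\qquad\langle(\partial^\alpha e)^2\rangle\le CF(u_1).$$

For any $y$, the cube $W=B(y,2N+1)$ satisfies $\nu_2(W)\ge c_1$, by Lemma 1(b) and the hypothesis on the covering radius. Compare $e(y)$ with its values at the nodes of $W$, and bound $\sup_W|\nabla e|$ by the Sobolev inequality. This yields
$$e(y)^2\le C\int_We^2\,d\nu_2+C\sum_{1\le|\alpha|\le d+1}\int_W(\partial^\alpha e)^2\,d\mu.$$
Averaging over $y$ gives $\langle e^2\rangle\le C(S+F(u_1))$.

By (8), we conclude that $\mathcal E_1\le C(\mathcal E_1-\mathcal E_2)$. The constant depends on neither $\ell$ nor $\mathcal X$, which proves the lemma. □

### C Proof of Lemma 3

**Periodization.** Suppose that $\operatorname{dist}(\cdot,\mathcal X)\le\rho\le h$ on $B(x,4h)$, and set
$$\mathcal X'=\big(\mathcal X\cap(x+[-4h,4h)^d)\big)+8h\mathbb Z^d.$$
Every point of $B(x,4h)$ is within $2\rho$ of a point of $B(x,4h-2\rho)$, whose nearest node is retained. So $\mathcal X'$ has covering radius at most $3\rho$. By locality, $\mathcal X$ and $\mathcal X'$ give the same measure $\nu_h$ on $B(x,2h)$.

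**A first power of decay.** Let $\mathcal X$ have covering radius at most $\rho$, and let $h\ge\rho$. Fix $x$ and pass to $\mathcal X'$. By Lemma 1(a), the energies of $\mathcal X'$ at all scales up to $h$ are bounded by a constant. Applying Lemma 2 at the bandwidths in $[3\rho,h)$ gives $\mathcal E_h\le C(\rho/h)^{2\kappa}$.

The frequencies satisfy $h\xi\in(\pi/4)\mathbb Z^d$. The Cauchy–Schwarz inequality, applied to the Fourier series of $e_h$, therefore gives
$$h^{|\alpha|}|\partial^\alpha e_h(x)|\le\Big(\sum_\xi|h\xi|^{2|\alpha|}\widehat K(h\xi)\Big)^{1/2}\mathcal E_h^{1/2}\le C_\alpha(\rho/h)^\kappa.\tag{9}$$
The left side is the same for $\mathcal X$ and $\mathcal X'$. Hence (9) holds for $\mathcal X$ at every $x$.

**Every power of decay.** Put $k=q+1$ and
$$a_h=\sup\{|u_h(\psi)|:\ \psi\in C_c^\infty,\ \|\psi\|_{k,h}\le1\}.$$
Lemma 1(a) and the embedding $W^{d,1}\subset L_\infty$, applied on cubes of side $h$, give $a_h\le C$ for every node set.

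For $t\le h$, let $P_{t,h}$ be the product of the operators $\psi\mapsto\psi-K_{t'}*\psi$ over the bandwidths $t\le t'<h$. We claim that
$$\|P_{t,h}\psi\|_{k,t}\le C(t/h)^q\|\psi\|_{k,h}.\tag{10}$$
There are $j=\log_2(h/t)$ factors. Each commutes with derivatives and has norm at most $2$ on $L_1$. This proves (10) when $j<k$.

When $j\ge k$, apply the bound $\|\psi-K_{t'}*\psi\|_{L_1}\le Ct'\|\nabla\psi\|_{L_1}$ to the $k-|\alpha|$ factors with the smallest bandwidths, all of which satisfy $t'\le2^kt$. We obtain
$$t^{|\alpha|}\|\partial^\alpha P_{t,h}\psi\|_{L_1}\le C2^jt^k\sum_{|\alpha'|=k}\|\partial^{\alpha'}\psi\|_{L_1}\le C(t/h)^{k-1}\|\psi\|_{k,h},$$
which proves (10).

Now let $\mathcal X$ have covering radius at most $\rho$. Iterating (2) from $h$ down to a bandwidth $t_0\ge\rho$ gives
$$u_h(\psi)=u_{t_0}(P_{t_0,h}\psi)-\sum_{t_0<t\le h}u_t\big(e_{t/2}\,P_{t,h}\psi\big).$$
By (9), (10) and Leibniz's rule, the numbers $b_t=t^qa_t$ satisfy
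$$b_h\le Cb_{t_0}+C\sum_{t_0<t\le h}(\rho/t)^\kappa b_t,$$
with $C$ independent of $t_0$. Choose $t_0$, at most a constant multiple of $\rho$, so that $C\sum_{t>t_0}(\rho/t)^\kappa\le1/2$. Taking the maximum over the bandwidths in $[t_0,h]$ gives $b_h\le2Cb_{t_0}\le C'\rho^q$. Thus
$$a_h\le C(\rho/h)^q.\tag{11}$$
For $h<t_0$, (11) follows from $a_h\le C$.

**Conclusion.** Let $\mathcal X$ be any node set. If $\tau_h(x)=1$, the first assertion follows from $a_h\le C$. Otherwise, periodize with $\rho=h\tau_h(x)$ and apply (11) to $\mathcal X'$.

Taking $\psi=K_h(y-\cdot)$ shows that $|e_h(y)|\le C\tau_h(x)^q$ for $y\in B(x,h)$. The second assertion then follows from (2) and Lemma 1(a). □

### D Proof of Lemma 4

Define two functions of a node set $\mathcal X$. Let $\Gamma_1(\mathcal X)$ be $h^{-d}(\nu_{2h}-\nu_h)(\{0\})$, computed for $\mathcal X\cup\{0\}$, and let $\Gamma_2(\mathcal X)=u_h(\theta_h)$. Both depend only on the nodes in $W=B(0,5h)$. By Lemma 3, $|\Gamma_i|\le C\tau_h(0)^q$.

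Put $G_i(x)=\mathbb E\,\Gamma_i(\Pi-x)$. By (3), translation equivariance and the Mecke formula [12],
$$\mathbb E^\Pi T_h=\int(A_{2h}^3\varphi)\,nh^dfG_1\,d\mu+\int V_h\,G_2\,d\mu.\tag{12}$$
Note that $nh^d\le\omega_h^{-d}$. If $\gamma=0$, the lemma follows at once from (6), with $q$ large.

Suppose that $\gamma>0$. Then $G_i(x)=\Lambda_i(f(x+\cdot))$, where, for $g\in C(W)$,
$$\Lambda_i(g)=e^{-n\int_Wg}\sum_{m\ge0}\frac{n^m}{m!}\int_{W^m}\Gamma_i(\{y_1,\dots,y_m\})\prod_{l=1}^mg(y_l)\,dy.$$
Since $\Gamma_i$ is bounded, $\Lambda_i$ is a smooth function on $C(W)$. For $g\ge\lambda$, termwise differentiation gives the usual perturbation formula [12]:
$$\Lambda_i'(g)[g_1]=n\int_W\mathbb E\big[\Gamma_i(\Pi_g\cup\{y\})-\Gamma_i(\Pi_g)\big]\,g_1(y)\,dy,$$
where $\Pi_g$ is a Poisson process on $W$ with intensity $ng$.

By iteration, the $j$-th derivative is $n^j$ times an integral over $W^j$ of the expected $j$-fold difference of $\Gamma_i$. Adding nodes cannot increase $\tau_h(0)$, so this difference is bounded by $2^jC\tau_h(0)^q$. By (6), on the convex set $\{g\ge\lambda\}$,
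$$\|\Lambda_i^{(j)}(g)\|\le C(nh^d)^j\omega_h^{q-d}\le C\omega_h^{Q+d},\qquad0\le j\le\lceil\gamma\rceil,$$
provided $q$ is large enough.

By $\mathbf A_1$, the map $x\mapsto f(x+\cdot)\in C(W)$ is Hölder of order $\gamma$. For $x\in D_{6h}$, its values are at least $\lambda$. The chain rule and the product rule now show that $nh^dfG_1$ and $G_2$ have $\gamma$-Hölder norms at most $C\omega_h^Q$ on every cube $B(x,2h)$ with $x\in D_{4h}$. Applying $A_h$ or $A_{2h}$ to either of them therefore gives a function bounded by $Ch^\gamma\omega_h^Q$ on $D_{4h}$.

Every term of $A_{2h}^3\varphi$ and of $V_h$ contains at least two of the self-adjoint operators $A_h$, $A_{2h}$. In (12), move one of them onto the other factor. What remains of the first factor is supported in $D_{4h}$ and bounded by $Ch^s$. Hence $|\mathbb E^\Pi T_h|\le Ch^{s+\gamma}\omega_h^Q$. □
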